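\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}

\begin{document}

\title{\Large\bf Superlinear Lower Bounds on Fourier Sampling for the D-RIP\\
with Full-Depth Shift-Invariant Daubechies Frames Beyond Haar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Ge and Geng proved recovery guarantees for unconstrained $\ell_1-\alpha\ell_2$-analysis under the restricted isometry property adapted to a tight frame ($\bm D$-RIP), and applied the model to Fourier samples with a shift-invariant Daubechies frame. We prove a lower bound on the cost of this hypothesis. Let the frame have full depth on $\R^n$ and $N\ge2$ vanishing moments, and fix $\varepsilon>0$ and $\delta<1$. If $s$ is large but at most a small power of $n$, depending on $N$ and $\varepsilon$, then the $\bm D$-RIP of order $s$ with constant $\delta$ needs more than $s^{\beta_N-\varepsilon}$ Fourier samples. This holds for every sampling pattern and every linear preconditioner. The exponent $\beta_N\ge N$ comes from a transfer operator, and $\beta_2=2$, $\beta_3=\log_29$. In contrast, $s$ times a power of $\log n$ samples suffice for the shift-invariant Haar frame and for every orthonormal Daubechies basis. The loss lies in the hypothesis: the $\ell_1-\alpha\ell_2$-analysis model itself is stable with $O(Ns\log^4n)$ suitable Fourier samples.
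\end{abstract}

\section{Introduction}\label{s1}

\subsection{Signal Reconstruction with Tight Frames}

Compressed sensing asks for the recovery of $\bm x\in\R^n$ from data
\begin{equation*}
\bm b=\bm{Ax}+\bm e,
\end{equation*}
where $\bm A$ has far fewer than $n$ rows and $\bm e$ is noise. In the analysis approach one is given a tight frame $\bm D\in\R^{n\times d}$, with $\bm D\bm D^\top=\bm I_n$, for which $\bm D^\top\bm x$ is close to a sparse vector. For $0<\alpha\le1$ and $\lambda,\rho>0$, Li, Ge and Geng \cite{LGG} introduced the model
\begin{equation}\label{ASSO}
\min_{\bm x}\ \lambda\big(\|\bm D^\top\bm x\|_1-\alpha\|\bm D^\top\bm x\|_2\big)+\frac12\|\bm{Ax}-\bm b\|_2^2
\end{equation}
and its relaxation
\begin{equation}\label{RASSO}
\min_{\bm x,\bm z}\ \lambda\big(\|\bm z\|_1-\alpha\|\bm z\|_2\big)+\frac12\|\bm{Ax}-\bm b\|_2^2+\frac\rho2\|\bm D^\top\bm x-\bm z\|_2^2 .
\end{equation}
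Their guarantees involve two constants, due to Cand\`es et al.\ \cite{CENR} and to Lin, Li and Shen \cite{LLS}. We use them in the form given in \cite{LGG}.

\begin{definition}
The $\bm D$-restricted isometry constant ($\bm D$-RIC) $\delta_s$ and the $\bm D$-restricted orthogonality constant ($\bm D$-ROC) $\theta_{s,t}$ of $\bm A$ are the least nonnegative numbers such that
\begin{gather}
(1-\delta_s)\|\bm{Du}\|_2^2\le\|\bm{ADu}\|_2^2\le(1+\delta_s)\|\bm{Du}\|_2^2,\label{DRIP}\\
|\langle\bm{ADu},\bm{ADv}\rangle-\langle\bm{Du},\bm{Dv}\rangle|\le\theta_{s,t}\|\bm u\|_2\|\bm v\|_2\label{DROC}
\end{gather}
whenever $\bm u\in\R^d$ is $s$-sparse and $\bm v\in\R^d$ is $t$-sparse. The two supports may overlap.
\end{definition}

Theorems 1 and 2 of \cite{LGG} bound the errors of \eqref{ASSO} and \eqref{RASSO} when
\begin{equation}\label{LGGcond}
\delta_s+\frac{(\sqrt2+1)(\sqrt s+\alpha)}{\sqrt2(\sqrt s-1)}\,\theta_{s,s}<1,
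\end{equation}
or when a similar condition of higher order holds. Each of these conditions forces $\delta_s<1$, and each of the error bounds is at least $2\sqrt s\,\lambda/(1-\delta_s)^2$. An error of order $\sqrt s\,\lambda$ is thus certified only if $\delta_s$ stays away from $1$. Gaussian matrices achieve this with $O(s\log(ed/s))$ rows for every frame \cite{CENR}. We ask what it costs for the type of measurements and frames used for imaging in \cite{LGG}.

\subsection{Fourier Sampling in Compressed Sensing MRI}

In magnetic resonance imaging (MRI) the data are samples $\bm U\mathcal F\bm x$ of the discrete Fourier transform. Following Liu et al.\ \cite{Liu}, the MRI experiments of \cite{LGG} take $\bm D$ to be the shift-invariant, or undecimated, Daubechies wavelet frame. Undecimated wavelets are also among the motivating examples of \cite{CENR}.

For orthonormal wavelets, Bastounis and Hansen \cite{BH} showed that the RIP fails for sampling schemes used in practice. On the other hand, Krahmer and Ward \cite{KW} obtained the RIP for the Haar basis from a nearly linear number of samples, by choosing a variable density and weighting the data. An obstruction that is due to redundancy should therefore apply to all densities and all weights.

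The closest earlier work is that of Krahmer, Needell and Ward \cite{KNW}. For an orthonormal system incoherent with $\bm D$, they derived the $\bm D$-RIP from about $s\eta^2$ samples, up to logarithms. Here
\[
\eta=\sup\big\{\|\bm D^\top\bm{Du}\|_1/\sqrt s:\ \|\bm{Du}\|_2=1,\ \|\bm u\|_0\le s\big\}
\]
is the localization factor. They estimated $\eta$ for harmonic frames of small redundancy and for redundant Haar frames, and asked for estimates for other dictionaries of practical interest. Recently, Alberti, Felisi and G\"uleken \cite{AFG} explained why useful estimates are hard to obtain for redundant multiscale systems such as shearlets. Poon \cite{Poon} gave recovery guarantees for tight frames by a route that avoids the $\bm D$-RIP.

A large $\eta$ only weakens a sufficient condition; it does not show that more samples are necessary. Lower bounds for the ordinary RIP of subsampled bounded orthonormal systems, such as \cite{BLLMR}, exceed $s$ only by logarithmic factors. We know of no earlier lower bound that exceeds $s$ by a power of $s$ for a wavelet frame with freely chosen frequencies and weights.

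\subsection{Contributions}

Let $\bm D$ be the shift-invariant Daubechies frame with $N$ vanishing moments and $J$ levels. For this summary we take full depth, $n=2^J$, and fix $0<\delta<1$.

\begin{enumerate}
\item[(i)] Let $N\ge2$ and $\varepsilon>0$. If $s$ is large and at most a small power of $n$, then $\delta_s\le\delta$ requires more than $s^{\beta_N-\varepsilon}$ Fourier samples, whatever the frequencies and the preconditioner. Here $\beta_N\ge N$ is defined in Lemma \ref{lem:eig}. For each $\vartheta<1$, some exponent larger than $1$ is necessary for all large $s\le n^\vartheta$. See Theorem \ref{thm:main} and Corollary \ref{cor:full}, and Corollary \ref{cor:2d} for images.

\item[(ii)] The condition $\theta_{s,s}\le1/49$ alone gives stable recovery by \eqref{ASSO} and \eqref{RASSO}, and $O(Ns\log^4n)$ Fourier samples achieve it. For fixed $N$, this count is optimal up to logarithms for the error bound that we prove. See Theorem \ref{thm:rec}.

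\item[(iii)] The $\bm D$-RIP can be achieved with $s$ times a power of $\log n$ samples when $N=1$. The same is true for every $N$ if the transform is decimated. See Proposition \ref{prop:linear}.
\end{enumerate}

Item (i) is the main result. Items (ii) and (iii) use standard techniques and show what (i) means. For $N=2$ and $s$ in the range of (i), any theorem that needs $\delta_s$ bounded away from $1$ uses almost $s^2$ Fourier samples, while about $s$ suffice for recovery. Improving the constants in \eqref{LGGcond} cannot close this gap, but dropping $\delta_s$ does.

Our lower bound is asymptotic and needs a growing number of levels, so it says nothing quantitative about the four-level experiments of \cite{LGG}. We also do not prove that $\beta_N$ is the exact exponent for $N\ge2$.

\subsection{Notations and Organization}

Let $\T$ be the unit circle, with integrals taken against normalized arc length, and let $\T_n$ be the set of $n$-th roots of unity. For a polynomial $p$, we write $\#p$ for its number of nonzero coefficients and set $\|p\|_\T^2=\int|p|^2$. A vector $\bm x\in\mathbb C^n$ is identified with $x(z)=\sum_{k=0}^{n-1}x_kz^k$, and a polynomial is viewed as a vector after reduction modulo $z^n-1$. Thus multiplication by $z$ is the cyclic shift, and the values $x(\zeta)$, $\zeta\in\T_n$, form the discrete Fourier transform. If $\deg p<n$, the Euclidean norm of the vector $p$ equals $\|p\|_\T$. The $\ell_1$ distance from $\bm v$ to the set of $s$-sparse vectors is denoted by $\sigma_s(\bm v)$.

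Section \ref{s2} describes the frames, the measurements and a transfer operator. Section \ref{s3} proves the lower bound, with one auxiliary proof placed in Appendix \ref{app}. Section \ref{s4} treats recovery, Section \ref{s5} gives examples, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

We first recall the Daubechies filters \cite[Chapter 6]{Daub}. For $N\ge1$, let $Q$ be any real polynomial of degree $N-1$ with $Q(1)=1$ and
\[
q(e^{i\omega}):=|Q(e^{i\omega})|^2=P_N\big(\sin^2(\omega/2)\big),\qquad
P_N(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k .
\]
Note that $q\ge1$. The filters
\[
H(z)=\Big(\frac{1+z}{2}\Big)^NQ(z),\qquad G(z)=z^{2N-1}H(-1/z)
\]
satisfy $|H(z)|^2+|H(-z)|^2=1$ and $|G(z)|=|H(-z)|$ on $\T$. The case $N=1$ is the Haar filter. Set
\[
\phi_0=1,\qquad \phi_{j+1}(z)=\phi_j(z)H(z^{2^j}),\qquad \psi_{j+1}(z)=\phi_j(z)G(z^{2^j}).
\]

\begin{definition}\label{def:frame}
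The shift-invariant Daubechies frame with $J\ge1$ levels is the matrix $\bm D\in\R^{n\times d}$, $d=(J+1)n$, whose columns are all cyclic shifts of $\psi_1,\dots,\psi_J$ and $\phi_J$.
\end{definition}

From now on $\bm D$ denotes this frame, unless stated otherwise. Telescoping gives
\begin{equation}\label{parseval}
|\phi_J|^2+\sum_{j=1}^J|\psi_j|^2=1\quad\text{on }\T,
\end{equation}
so $\bm D\bm D^\top=\bm I_n$. We need two more elementary facts.

\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item[(i)] For $j\ge0$ and $z\in\T$, we have $\sum_{\xi^{2^j}=z}|\phi_j(\xi)|^2=1$.
\item[(ii)] Every column of $\bm D$ has at most $2N2^J$ nonzero entries. Moreover, for all $\bm u$ and $\bm x$,
\[
\|\bm{Du}\|_1\le\sqrt{2N}\,\|\bm u\|_1,\qquad \|\bm D^\top\bm x\|_1\le(J+1)\sqrt{2N}\,\|\bm x\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use $\phi_j(\xi)=H(\xi)\phi_{j-1}(\xi^2)$, pair $\xi$ with $-\xi$, and induct on $j$.

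(ii) For continuous $F$ we have
\begin{equation}\label{roots}
\int F=2^{-j}\int\Big(z\mapsto\sum_{\xi^{2^j}=z}F(\xi)\Big).
\end{equation}
Together with (i) and $\int|G|^2=1/2$, this gives $\|\phi_j\|_\T^2=\|\psi_j\|_\T^2=2^{-j}$. Both polynomials have degree at most $(2N-1)(2^j-1)$, hence at most $2N2^j$ coefficients. By the Cauchy--Schwarz inequality, their coefficient sequences have $\ell_1$ norm at most $\sqrt{2N}$. Reduction modulo $z^n-1$ does not increase this norm. So each column of $\bm D$ has $\ell_1$ norm at most $\sqrt{2N}$, and each row at most $(J+1)\sqrt{2N}$.
\end{proof}

Next we define the measurements. Any linear processing of the samples is allowed.

\begin{definition}
A real matrix $\bm A$ with $n$ columns is an $m$-sample Fourier matrix if there are a set $\Omega\subseteq\T_n$ with $|\Omega|\le m$ and complex vectors $\bm y_\zeta$ such that $\bm{Ax}=\sum_{\zeta\in\Omega}x(\zeta)\bm y_\zeta$ for all $\bm x\in\mathbb C^n$.
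\end{definition}

If a mask $\bm U$ keeps $m$ frequencies and $\bm W$ is any complex matrix, then stacking the real and imaginary parts of $\bm{WU}\mathcal F$ gives a $2m$-sample Fourier matrix. Shift invariance reduces all such matrices to diagonal weights.

\begin{lemma}\label{lem:weights}
Let $\bm A$ be an $m$-sample Fourier matrix with frequency set $\Omega$, let $\psi\in\R^n$, and let $0\le\delta\le1$. Suppose that $(1-\delta)\|\bm x\|_2^2\le\|\bm{Ax}\|_2^2\le(1+\delta)\|\bm x\|_2^2$ for all real combinations $\bm x$ of at most $s$ shifts of $\psi$. Then there are weights $w_\zeta\ge0$ such that
\begin{equation}\label{weights}
(1-\delta)\|\bm x\|_2^2\le\sum_{\zeta\in\Omega}w_\zeta|x(\zeta)|^2\le2\|\bm x\|_2^2
\end{equation}
for all complex combinations $\bm x$ of at most $s$ shifts of $\psi$.
\end{lemma}

\begin{proof}
Since $\bm A$ and $\psi$ are real, the hypothesis extends to complex combinations by separating real and imaginary parts. Apply it to the $n$ shifts of $\bm x$ and average. Orthogonality of characters gives
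\[
\frac1n\sum_{t=0}^{n-1}\Big\|\sum_{\zeta\in\Omega}\zeta^tx(\zeta)\bm y_\zeta\Big\|_2^2=\sum_{\zeta\in\Omega}\|\bm y_\zeta\|_2^2\,|x(\zeta)|^2,
\]
so we may take $w_\zeta=\|\bm y_\zeta\|_2^2$.
\end{proof}

The exponent in our bound comes from the transfer operator
\[
(\Lo F)(z)=\sum_{\xi^2=z}q(\xi)F(\xi),\qquad F\in C(\T),
\]
a classical tool in the regularity theory of wavelets \cite{Eirola,Villemoes}. It preserves pointwise inequalities, and its iterates are
\begin{equation}\label{iterate}
(\Lo^jF)(z)=\sum_{\xi^{2^j}=z}q_j(\xi)F(\xi),\qquad q_j(\xi)=\prod_{i=0}^{j-1}q(\xi^{2^i}).
\end{equation}
The following Perron--Frobenius statement is standard. We include its short proof.

\begin{lemma}\label{lem:eig}
Let $\Lambda$ be the spectral radius of $\Lo$ on $C(\T)$, and put $\beta_N=\log_2\Lambda$. There is a strictly positive trigonometric polynomial $g$ with $\Lo g=\Lambda g$. Any strictly positive eigenfunction has eigenvalue $\Lambda$, and $\beta_N\ge N$.
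\end{lemma}

\begin{proof}
The $k$-th Fourier coefficient of $\Lo F$ is twice the $2k$-th coefficient of $qF$. Hence $\Lo$ preserves the trigonometric polynomials of degree at most $N-1$. Those that are nonnegative and have integral $1$ form a compact convex set, on which $\int\Lo F=2\int qF\ge2$. By Brouwer's theorem, $F\mapsto\Lo F/\int\Lo F$ has a fixed point $g$ in this set. If $g(z)=0$, then $g$ vanishes at both square roots of $z$, and so at all $2^j$-th roots of $z$ for every $j$. This is impossible, so $g>0$.

If a strictly positive eigenfunction has eigenvalue $\Lambda'$, then $\|\Lo^j\|=\|\Lo^j1\|_\infty$ lies between two positive constant multiples of $(\Lambda')^j$. Hence $\Lambda'=\Lambda$.

Finally, $|H(i)|^2=1/2$ gives $P_N(1/2)=2^{N-1}$. Since $P_N$ is convex on $[0,1]$, we have $q(\xi)+q(-\xi)\ge2P_N(1/2)=2^N$. Evaluating $\Lo g=\Lambda g$ at a minimum point of $g$ yields $\Lambda\ge2^N$.
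\end{proof}

We fix such a $g$ and write $\kappa=\max g/\min g$.

Our upper bounds use the RIP of bounded orthonormal systems \cite[Theorem 12.31]{FR}, in the variable-density form used in \cite{KW}. The lower bound does not depend on it.

\begin{lemma}\label{lem:BOS}
Let $n\ge4$ and let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of $\R^n$. Suppose that $|\varphi_i(\zeta)|^2\le\mu\,\nu(\zeta)$ for all $i$ and $\zeta\in\T_n$, where $\nu>0$ has mean $1$ on $\T_n$. For $k\ge1$ and $0<\delta<1$, there is an $m$-sample Fourier matrix with $m\le C\mu\delta^{-2}k\log^4n$ whose restricted isometry constant of order $k$ in this basis is at most $\delta$. The constant $C$ is absolute.
\end{lemma}

Indeed, the functions $\varphi_i/\sqrt\nu$ are bounded by $\sqrt\mu$ and orthonormal for the probability distribution $\nu/n$. One samples from this distribution and stacks real and imaginary parts. For the standard basis, $\nu=1$ and $\mu=1$.

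\section{Main Result on the D-RIC}\label{s3}

The idea is as follows. After $N$ finite differences, the power spectrum of a wavelet is essentially the product $q_j$. Under this spectrum, a run of $\ell$ zeros at a given place in the binary expansion of the frequency has mass about $2^{-\beta_N\ell}$. Yet about $2^\ell$ shifts suffice to isolate such a run. A sampled frequency containing many runs must therefore carry a very small weight. We also show that the $\bm D$-RIP forces most of the weight onto frequencies of this kind, so there must be many of them.

Bounding a quadrature weight by testing on a peaked polynomial is the classical Christoffel function argument; see \cite{Nevai}. What we add are peaked polynomials that are sparse in the frame, and a sparse test showing that they control most of the weight.

\subsection{Auxiliary Estimates for Sparse Test Signals}

For $j\ge1$, let $f_j$ be the positive multiple of $(1-z)^N\psi_{j+1}(z)$ with $\|f_j\|_\T=1$. Then $\deg f_j<4N2^j$. For every polynomial $p$,
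\begin{equation}\label{count}
pf_j\ \text{is a combination of at most }(N+1)\,\#p\ \text{shifts of }\psi_{j+1}.
\end{equation}

\begin{proposition}\label{prop:test}
For each integer $\ell\ge1$ there are an integer $B\ge\ell$, a number $0<\gamma<1$ and nonzero polynomials $K,V$, depending only on $N$ and $\ell$, with the following properties.
\begin{enumerate}
\item[(i)] $\#K\le N2^\ell$, and $|V(z)|\ge1$ at every $z\in\T$ with $|K(z)|^2\le1/2$.
\item[(ii)] For $M\ge1$ and $I\subseteq\{0,\dots,M-1\}$, put
\[
K_I(z)=\prod_{t\in I}K(z^{2^{Bt}}),\qquad V_I(z)=\prod_{t\in I}V(z^{2^{Bt}}).
\]
Then
\begin{align}
\|K_If_{BM}\|_\T^2&\le\kappa\,(\kappa\Lambda^{-\ell})^{|I|},\label{Kbound}\\
\|V_If_{BM}\|_\T^2&\le\kappa\,(1-\gamma)^{2|I|}.\label{Vbound}
\end{align}
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app}.

\subsection{Main Result for Fourier Measurements}

\begin{theorem}\label{thm:main}
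Let $N\ge2$ and $0<\varepsilon<\beta_N-1$. There are constants $0<c<1$ and $r_0>1$, depending only on $N$ and $\varepsilon$, such that the following holds. Let $n,J,s$ be positive integers with
\begin{equation}\label{defr}
r:=\min\big\{s,\ 2^{cJ},\ (n/s)^c\big\}\ge r_0 ,
\end{equation}
and let $\bm D$ be the frame of Definition \ref{def:frame}. Then every $m$-sample Fourier matrix with
\[
m\le s\,r^{\beta_N-1-\varepsilon}
\]
satisfies $\delta_s\ge1-r^{-c}$.
\end{theorem}

\begin{corollary}\label{cor:full}
Let $N\ge2$, $n=2^J$ and $0<\delta<1$. Suppose that an $m$-sample Fourier matrix satisfies $\delta_s\le\delta$.
\begin{enumerate}
\item[(i)] With $\varepsilon$ and $c$ as in Theorem \ref{thm:main}, there is $s_0=s_0(N,\varepsilon,\delta)$ such that $s_0\le s\le n^{c/2}$ implies $m>s^{\beta_N-\varepsilon}$.
\item[(ii)] For $0<\vartheta<1$ there are $c'=c'(N,\vartheta)>0$ and $s_0=s_0(N,\vartheta,\delta)$ such that $s_0\le s\le n^\vartheta$ implies $m>s^{1+c'}$.
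\end{enumerate}
\end{corollary}

\begin{remark}
For a matrix as in Theorem \ref{thm:main}, either the hypotheses of \cite[Theorems 1 and 2]{LGG} fail, or the error bounds stated there are at least $2r^{2c}\sqrt s\,\lambda$. Rescaling the wavelet levels does not help, because $\delta_s$ does not depend on the lengths of the columns of $\bm D$.
\end{remark}

\begin{remark}
By \eqref{parseval}, every column of $\bm D$ has inner product at most $n^{-1/2}$ in modulus with every unit Fourier vector. So the incoherence assumption of \cite{KNW} holds with constant $1$. Corollary \ref{cor:full} shows that the factor $\eta^2$ in their sample bound for the $\bm D$-RIP cannot be replaced by a power of $\log n$ for these frames, under any sampling density.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\delta_s\le1$. Write $\beta=\beta_N$.

\medskip\noindent\textbf{Step 1: the constants.}
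Since $\Lambda=2^\beta$, we can fix $\ell$ so large that $S=N2^\ell$ satisfies
\begin{equation}\label{ell}
2\kappa\Lambda^{-\ell}\le S^{-(\beta-\varepsilon/2)}.
\end{equation}
Take $B,\gamma,K,V$ from Proposition \ref{prop:test}, and an integer $a_0\ge1$ with $\#V\le S^{a_0}$. Put
\begin{gather*}
M_0=1+\lceil1/\gamma\rceil,\qquad C_1=BM_0+\lceil\log_2(4N+\deg K+\deg V)\rceil,\\
c_1=\frac{-\log(1-\gamma)}{a_0\log S},\qquad c=\min\Big\{\frac1{C_1},\frac{c_1}2,\frac\varepsilon4\Big\}.
\end{gather*}
These depend only on $N$ and $\varepsilon$, as do the constants $C_2,C_3$ below. We require $r_0\ge(N+1)S$, and enlarge $r_0$ in the last step.

\medskip\noindent\textbf{Step 2: the level.}
Let $k\ge1$ be the largest integer with $(N+1)S^k\le r$, so that
\begin{equation}\label{ksize}
S^k>\frac{r}{(N+1)S}.
\end{equation}
Define
\[
M=M_0k,\quad j=BM,\quad f=f_j,\quad a=\lfloor k/a_0\rfloor,\quad L=2^{C_1k},\quad
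\tau=\Big\lfloor\frac{s}{(N+1)S^k}\Big\rfloor .
\]
Since $r\le s$, we have $\tau\ge1$, and hence
\begin{equation}\label{tausize}
\tau\ge\frac{s}{2(N+1)S^k}.
\end{equation}
Since $2^k\le r$, the definition of $r$ gives $L\le r^{1/c}\le\min\{2^J,n/s\}$. Therefore $j+1\le C_1k\le J$ and $\tau L\le n$.

For $I\subseteq\{0,\dots,M-1\}$, the polynomials $f$, $K_If$ and $V_If$ have degree less than
\[
(4N+\deg K+\deg V)2^j\le L .
\]
Every test polynomial below will thus have degree less than $n$, and its Euclidean norm equals its norm on $\T$.

The shifts of $\psi_{j+1}$ are columns of $\bm D$. Lemma \ref{lem:weights} with $\psi=\psi_{j+1}$ provides weights $w_\zeta$, $\zeta\in\Omega$. Put $\pi_\zeta=w_\zeta|f(\zeta)|^2$. By \eqref{count}, we may apply \eqref{weights} to $f$, which gives
\begin{equation}\label{total}
1-\delta_s\le\sum_{\zeta\in\Omega}\pi_\zeta .
\end{equation}
For $\zeta\in\Omega$, let
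\[
Z(\zeta)=\big\{t\in\{0,\dots,M-1\}:\ |K(\zeta^{2^{Bt}})|^2>1/2\big\}.
\]
We split $\Omega$ into $\Omega_0=\{\zeta:|Z(\zeta)|<k\}$ and $\Omega_1=\Omega\setminus\Omega_0$.

\medskip\noindent\textbf{Step 3: the total weight of $\Omega_0$.}
Let $I$ be a uniformly random subset of $\{0,\dots,M-1\}$ of size $a$. We have $(N+1)\#V_I\le(N+1)S^{a_0a}\le s$. So \eqref{count}, \eqref{weights} and \eqref{Vbound} give, for each such $I$,
\begin{equation}\label{Vtest}
\sum_{\zeta\in\Omega}\pi_\zeta|V_I(\zeta)|^2\le2\kappa(1-\gamma)^{2a}.
\end{equation}
Fix $\zeta\in\Omega_0$. Since $a\le k$ and $M-k\ge k/\gamma$,
\[
\mathbb P\big(I\cap Z(\zeta)=\emptyset\big)\ge\prod_{i=0}^{a-1}\Big(1-\frac{k}{M-i}\Big)\ge(1-\gamma)^a .
\]
On this event $|V_I(\zeta)|\ge1$, by Proposition \ref{prop:test}(i). Taking expectations in \eqref{Vtest}, we obtain
\begin{equation}\label{bad}
\sum_{\zeta\in\Omega_0}\pi_\zeta\le2\kappa(1-\gamma)^a\le C_2r^{-c_1},
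\end{equation}
where the last inequality uses $a>k/a_0-1$ and \eqref{ksize}.

\medskip\noindent\textbf{Step 4: the weight of one point of $\Omega_1$.}
Fix $\zeta\in\Omega_1$, choose $I\subseteq Z(\zeta)$ with $|I|=k$, and let
\[
p(z)=K_I(z)\sum_{u=0}^{\tau-1}(\bar\zeta z)^{uL}.
\]
Then $(N+1)\#p\le(N+1)S^k\tau\le s$ and $\deg(pf)<\tau L\le n$. The polynomials $z^{uL}K_If$ have disjoint sets of exponents. Hence \eqref{Kbound} and the choice of $I$ give
\[
\|pf\|_\T^2\le\tau\kappa(\kappa\Lambda^{-\ell})^k,\qquad |p(\zeta)|^2\ge\tau^22^{-k}.
\]
Apply the upper bound in \eqref{weights} to $pf$ and keep only the term at $\zeta$. This yields
\[
\pi_\zeta\le\frac{2\kappa}{\tau}(2\kappa\Lambda^{-\ell})^k
\overset{(a)}{\le}\frac{4\kappa(N+1)}{s}\,(S^k)^{-(\beta-1-\varepsilon/2)}
\overset{(b)}{\le}\frac{C_3}{s}\,r^{-(\beta-1-\varepsilon/2)},
\]
where (a) uses \eqref{ell} and \eqref{tausize}, and (b) uses \eqref{ksize}. Since $|\Omega_1|\le m\le sr^{\beta-1-\varepsilon}$,
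\begin{equation}\label{good}
\sum_{\zeta\in\Omega_1}\pi_\zeta\le C_3r^{-\varepsilon/2}.
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Combining \eqref{total}, \eqref{bad} and \eqref{good}, we get $1-\delta_s\le(C_2+C_3)r^{-2c}$. This is at most $r^{-c}$ once $r_0^c\ge C_2+C_3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
(i) Since $s\le n^{c/2}\le\sqrt n$, both $2^{cJ}$ and $(n/s)^c$ are at least $s$. Thus $r=s$. Choose $s_0\ge r_0$ with $s_0^{-c}<1-\delta$ and apply Theorem \ref{thm:main}.

(ii) Take $\varepsilon=1/2$, so that $\beta_N-1-\varepsilon\ge1/2$. From $n\ge n/s\ge s^{1-\vartheta}$ we get $r\ge s^{c(1-\vartheta)}$. The claim follows with $c'=c(1-\vartheta)/2$ and $s_0$ large.
\end{proof}

\section{Recovery Based on the D-ROC Alone}\label{s4}

The test signals above rely on cancellation between shifts of one wavelet. The $\bm D$-RIC measures the distortion of such a signal relative to its own norm, whereas the $\bm D$-ROC measures it relative to the norm of its coefficients. The second requirement is much cheaper, and it is enough for recovery.

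\begin{theorem}\label{thm:rec}
Let $n\ge4$, $N,J,s\ge1$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] Suppose that $\theta_{s,s}\le1/49$ and $\|\bm e\|_2\le\lambda$. Then every minimizer $\hat{\bm x}$ of \eqref{ASSO} satisfies
\begin{equation}\label{error}
\|\hat{\bm x}-\bm x\|_2\le\frac{\sigma_s(\bm D^\top\bm x)}{\sqrt s}+11\sqrt s\,\lambda .
\end{equation}
For \eqref{RASSO} the same bound holds with $\sigma_s(\bm D^\top\bm x)+d\lambda/\rho$ in place of $\sigma_s(\bm D^\top\bm x)$.
\item[(ii)] There is an $m$-sample Fourier matrix with $\theta_{s,s}\le1/49$ and $m\le CNs\log^4n$, where $C$ is absolute.
\item[(iii)] Let $\bm A$ have rank at most $m<n$. Suppose that for $\bm e=\bm0$, all $\bm x$ and all $\lambda>0$, every minimizer of \eqref{ASSO} satisfies \eqref{error} with the right side multiplied by a constant $C_0$. Then
\[
m+1\ge\frac{s}{2NC_0^2(J+1)^2}.
\]
\end{enumerate}
\end{theorem}

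\begin{remark}
Part (i) uses only $\bm D\bm D^\top=\bm I_n$. Its key inequality \eqref{width} is a form of the robust width property of Cahill and Mixon \cite{CM}.
\end{remark}

\begin{proof}
We use the usual block decomposition. If $\bm v=\sum_i\bm v^{(i)}$ is split into blocks of $k$ entries in order of decreasing magnitude, then $\|\bm v^{(i+1)}\|_2\le\|\bm v^{(i)}\|_1/\sqrt k$, and so
\begin{equation}\label{blocks}
\sum_i\|\bm v^{(i)}\|_2\le\|\bm v\|_2+\|\bm v\|_1/\sqrt k .
\end{equation}

(i) Let $R(\bm v)=\|\bm v\|_1-\alpha\|\bm v\|_2$, and let $\Psi$ be the objective of \eqref{ASSO}. We claim that
\begin{equation}\label{approx}
\Psi(\hat{\bm x})\le\Psi(\bm x)+2\lambda\Delta,
\end{equation}
with $\Delta=0$ for \eqref{ASSO} and $\Delta=d\lambda/\rho$ for \eqref{RASSO}. The first case is clear. In the second, compare a minimizer $(\hat{\bm x},\hat{\bm z})$ with $(\bm x,\bm D^\top\bm x)$ and put $t=\|\bm D^\top\hat{\bm x}-\hat{\bm z}\|_2$. Since $R$ is $2\sqrt d$-Lipschitz,
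\[
\Psi(\hat{\bm x})-\Psi(\bm x)\le2\sqrt d\,\lambda t-\rho t^2/2\le2d\lambda^2/\rho .
\]

Let $\bm h=\hat{\bm x}-\bm x$ and $\bm v=\bm D^\top\bm h$, so that $\bm h=\bm{Dv}$ and $\|\bm v\|_2=\|\bm h\|_2$. Apply \eqref{DROC} to all pairs of blocks of $\bm v$ with $k=s$. By \eqref{blocks},
\[
\|\bm h\|_2^2\le\|\bm{Ah}\|_2^2+\frac1{49}\Big(\|\bm h\|_2+\frac{\|\bm v\|_1}{\sqrt s}\Big)^2 .
\]
Taking square roots and rearranging, we get
\begin{equation}\label{width}
\|\bm v\|_1\ge6\sqrt s\,\|\bm h\|_2-7\sqrt s\,\|\bm{Ah}\|_2 .
\end{equation}
Let $T$ be the support of a best $s$-term approximation of $\bm D^\top\bm x$, and let $\sigma=\sigma_s(\bm D^\top\bm x)$. The triangle inequality and \eqref{width} give
\begin{align*}
R(\bm D^\top\hat{\bm x})-R(\bm D^\top\bm x)
&\ge\|\bm v\|_1-2\|\bm v_T\|_1-2\sigma-\alpha\|\bm v\|_2\\
&\ge3\sqrt s\,\|\bm h\|_2-7\sqrt s\,\|\bm{Ah}\|_2-2\sigma .
\end{align*}
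Also $\frac12\|\bm{Ah}-\bm e\|_2^2-\frac12\|\bm e\|_2^2\ge\frac12\|\bm{Ah}\|_2^2-\lambda\|\bm{Ah}\|_2$. Substituting both estimates into \eqref{approx},
\[
3\lambda\sqrt s\,\|\bm h\|_2\le2\lambda(\sigma+\Delta)+8\sqrt s\,\lambda\|\bm{Ah}\|_2-\tfrac12\|\bm{Ah}\|_2^2\le2\lambda(\sigma+\Delta)+32s\lambda^2 .
\]
This proves (i).

(ii) Put $k=2Ns$. Lemma \ref{lem:BOS} for the standard basis gives a matrix with the stated number of samples whose ordinary restricted isometry constant of order $2k$ is at most $1/196$. Hence
\[
|\langle\bm{Ay},\bm{Ay}'\rangle-\langle\bm y,\bm y'\rangle|\le\tfrac1{196}\|\bm y\|_2\|\bm y'\|_2
\]
for all $k$-sparse $\bm y,\bm y'$. If $\bm u$ is $s$-sparse, then $\|\bm{Du}\|_2\le\|\bm u\|_2$, and Lemma \ref{lem:frame}(ii) gives $\|\bm{Du}\|_1\le\sqrt k\,\|\bm u\|_2$. By \eqref{blocks}, $\bm{Du}$ is a sum of $k$-sparse vectors whose norms add up to at most $2\|\bm u\|_2$. Expanding both arguments in \eqref{DROC} gives $\theta_{s,s}\le4/196$.

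(iii) There is $\bm x\ne\bm0$ in the kernel of $\bm A$ with at most $m+1$ nonzero entries. Then $\bm b=\bm0$, and $\hat{\bm x}=\bm0$ is a minimizer for every $\lambda$. Letting $\lambda\to0$ and using Lemma \ref{lem:frame}(ii), we obtain
\[
\|\bm x\|_2\le\frac{C_0\|\bm D^\top\bm x\|_1}{\sqrt s}\le C_0(J+1)\sqrt{\frac{2N(m+1)}{s}}\,\|\bm x\|_2 .\qedhere
\]
\end{proof}

\section{Examples}\label{s5}

\subsection{Signals Under Wavelet Frames}

By Lemma \ref{lem:eig}, one positive eigenfunction determines $\beta_N$. The following values can be checked by substitution.
\[
\begin{array}{c|c|c|c|c}
N&q(e^{i\omega})&g(e^{i\omega})&\Lambda&\beta_N\\\hline
1&1&1&2&1\\
2&2-\cos\omega&1&4&2\\
3&\frac{19}4-\frac92\cos\omega+\frac34\cos2\omega&9+\cos\omega&9&\log_29\approx3.17
\end{array}
\]
For the last row, $\Lo1=\frac{19}2+\frac32\cos\omega$ and $\Lo(\cos\omega)=-\frac92(1+\cos\omega)$.

The critical Sobolev exponent of the Daubechies scaling function is $N-\beta_N/2$ \cite{Eirola,Villemoes}. Our sampling exponent is therefore twice the gap between the number of vanishing moments and the smoothness.

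The next proposition shows that the lower bound needs all three of its ingredients: shift invariance, a filter other than Haar, and many levels.

\begin{proposition}\label{prop:linear}
Let $n\ge4$ be a power of two, $1\le J\le\log_2n$, $s\ge1$ and $0<\delta<1$. In each case below some $m$-sample Fourier matrix has $\delta_s\le\delta$, where $C$ is absolute.
\begin{enumerate}
\item[(i)] $N$ is arbitrary, $\bm D$ is replaced by the orthonormal wavelet basis, and $m\le C\delta^{-2}s\log^5n$.
\item[(ii)] $N=1$ and $m\le C\delta^{-2}s\log^6n$.
\item[(iii)] $N$ is arbitrary and $m\le C\delta^{-2}N2^Js\log^4n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The periodic orthonormal basis consists of the shifts of $2^{j/2}\psi_j$ by multiples of $2^j$, for $1\le j\le J$, and the shifts of $2^{J/2}\phi_J$ by multiples of $2^J$. The function
\[
\nu=\frac1{J+1}\Big(2^J|\phi_J|^2+\sum_{j=1}^J2^j|\psi_j|^2\Big)
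\]
has mean $1$ on $\T_n$, and it is positive by \eqref{parseval}. Lemma \ref{lem:BOS} applies with $\mu=J+1$.

(ii) A column of the shift-invariant Haar frame is piecewise constant with at most three jumps. A jump lies inside the support of at most $\log_2n$ orthonormal Haar wavelets. So a combination of $s$ columns is $(3s\log_2n+1)$-sparse in the full-depth Haar basis, and (i) applies.

(iii) By Lemma \ref{lem:frame}(ii), a combination of $s$ columns has at most $2N2^Js$ nonzero entries. Apply Lemma \ref{lem:BOS} to the standard basis.
\end{proof}

Part (iii) and full sampling show that the necessary oversampling $m/s$ is at most $\min\{2^J,n/s\}$, up to constants and logarithms. This explains why both quantities appear in \eqref{defr}.

\subsection{Compressed Sensing MRI Under Wavelet Frames}

For $n\times n$ images, the shift-invariant frame consists of all cyclic shifts of $\psi_j\otimes\psi_j$, $\psi_j\otimes\phi_j$ and $\phi_j\otimes\psi_j$ for $1\le j\le J$, and of $\phi_J\otimes\phi_J$. The lower bound now applies to the number of parallel lines in $k$-space that contain a sample.

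\begin{corollary}\label{cor:2d}
Let $N,\varepsilon,c,n,J,s,r$ satisfy the assumptions of Theorem \ref{thm:main}. Let $\bm A$ be a real linear map on $n\times n$ images that is a complex linear function of the Fourier coefficients on a set $\Omega\subseteq\T_n^2$. If the points of $\Omega$ have at most $sr^{\beta_N-1-\varepsilon}$ distinct first coordinates, then $\delta_s\ge1-r^{-c}$ for the two-dimensional frame.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:main} uses \eqref{DRIP} only for combinations of shifts of one wavelet $\psi=\psi_{j+1}$. The level $j$ does not depend on $\bm A$, and $\psi$ is a nonzero vector since its degree is less than $n$. Define $\bm A'\bm x=\bm A(\bm x\otimes\psi)/\|\psi\|_2$. This is a Fourier matrix whose frequencies are the first coordinates of $\Omega$. If $\bm x$ combines $s$ shifts of $\psi$, then $\bm x\otimes\psi$ combines $s$ shifts of $\psi\otimes\psi$. So $\bm A'$ satisfies the required inequalities with the two-dimensional constant $\delta_s$, and that proof applies to $\bm A'$.
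\end{proof}

This covers radial masks on the grid, as used in \cite{LGG}, and Cartesian masks, with any density compensation.

\section{Conclusions}\label{s6}

For full-depth shift-invariant Daubechies frames, $s$ times a power of $\log n$ Fourier samples can give the $\bm D$-RIP at every order $s$ only in the Haar case. For $N\ge2$, and large $s$ up to a small power of $n$, keeping $\delta_s$ away from $1$ costs more than $s^{\beta_N-\varepsilon}$ samples. Stable recovery by $\ell_1-\alpha\ell_2$-analysis needs only a nearly linear number. In this setting the guarantees of \cite{LGG} can thus be improved by a polynomial factor in the number of samples, but only by giving up the $\bm D$-RIC. Whether $s^{\beta_N}$ samples suffice for the $\bm D$-RIP, up to logarithms, remains open for $N\ge2$.

\appendix
\section{The Proof of Proposition \ref{prop:test}}\label{app}

\begin{proof}
(i) Let
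\[
K(z)=\prod_{i=0}^{\ell-1}\Big(\frac{1+z^{2^i}}2\Big)^N .
\]
Its degree is $N(2^\ell-1)$, so $\#K\le N2^\ell$. The set $\mathcal O=\{z\in\T:|K(z)|^2>1/2\}$ is open and contains $1$. Choose $B\ge\ell$ so large that $\mathcal O$ contains a closed arc $\Gamma$ of angle $2\pi2^{-B}$, and put
\[
\gamma=\frac1{4\kappa\Lambda^B}.
\]
Take a continuous $F:\T\to[0,1]$ that equals $0$ on $\Gamma$ and $1$ outside $\mathcal O$. Approximate $(1+\gamma/4)F$ uniformly within $\gamma/4$ by a trigonometric polynomial, and multiply the latter by a power of $z$. This gives a polynomial $V$ with
\[
|V|\ge1\ \text{ on }\T\setminus\mathcal O,\qquad |V|\le F+\gamma/2\ \text{ on }\T .
\]
It is nonzero because $-1\notin\mathcal O$. This proves (i).

(ii) We first establish the one-block estimates
\begin{equation}\label{oneblock}
\Lo^B(g|K|^2)\le\kappa\Lambda^{-\ell}\,\Lambda^Bg,\qquad
\Lo^B(g|V|^2)\le(1-\gamma)^2\,\Lambda^Bg .
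\end{equation}
Since $q_\ell|K|^2=|\phi_\ell|^2$, formula \eqref{iterate} and Lemma \ref{lem:frame}(i) give
\[
\Lo^\ell(g|K|^2)(z)=\sum_{\xi^{2^\ell}=z}|\phi_\ell(\xi)|^2g(\xi)\le\max g\le\kappa g(z).
\]
Applying $\Lo^{B-\ell}$ yields the first estimate.

For the second, fix $z\in\T$. The numbers
\[
\varpi(\xi)=\frac{q_B(\xi)g(\xi)}{\Lambda^Bg(z)},\qquad \xi^{2^B}=z,
\]
add up to $1$. Each is at least $4\gamma$, because $q_B\ge1$. The points $\xi$ are equally spaced, so one of them lies in $\Gamma$. Therefore
\[
\frac{\Lo^B(g|V|^2)(z)}{\Lambda^Bg(z)}\le\sum_\xi\varpi(\xi)\Big(F(\xi)+\frac\gamma2\Big)^2\le1-4\gamma+\gamma+\frac{\gamma^2}4\le(1-\gamma)^2 .
\]

Next we multiply such estimates. Suppose that polynomials $p_0,\dots,p_{M-1}$ satisfy $\Lo^B(g|p_t|^2)\le\eta_t\Lambda^Bg$, and put $p(z)=\prod_tp_t(z^{2^{Bt}})$. In \eqref{iterate}, a function of $\xi^{2^B}$ can be taken out of the sum defining $\Lo^B$. Hence
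\begin{align*}
\Lo^B(g|p|^2)(z)&=\Lo^B(g|p_0|^2)(z)\prod_{t=1}^{M-1}\big|p_t(z^{2^{B(t-1)}})\big|^2\\
&\le\eta_0\Lambda^Bg(z)\prod_{t=1}^{M-1}\big|p_t(z^{2^{B(t-1)}})\big|^2 .
\end{align*}
Let $j=BM$. After $M$ such steps,
\begin{equation}\label{product}
\Lo^j(g|p|^2)\le\Big(\prod_t\eta_t\Big)\Lambda^jg=\Big(\prod_t\eta_t\Big)\Lo^jg .
\end{equation}

Finally we relate $\Lo^j$ to $f_j$. From $(1-z)\prod_{i<j}(1+z^{2^i})=1-z^{2^j}$ we get
\[
(1-z)^N\psi_{j+1}(z)=2^{-jN}(1-z^{2^j})^NG(z^{2^j})\prod_{i=0}^{j-1}Q(z^{2^i}).
\]
Thus $|f_j(z)|^2=q_j(z)E(z^{2^j})$ on $\T$ for a continuous function $E\ge0$. By \eqref{roots} and \eqref{iterate}, every continuous $\Phi$ satisfies
\[
\int\Phi|f_j|^2=2^{-j}\int E\,\Lo^j\Phi .
\]
Use this with $\Phi=g|p|^2$ and with $\Phi=g$. Then \eqref{product} gives
\[
(\min g)\,\|pf_j\|_\T^2\le\int g|p|^2|f_j|^2\le\Big(\prod_t\eta_t\Big)\int g|f_j|^2\le(\max g)\prod_t\eta_t ,
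\]
that is, $\|pf_j\|_\T^2\le\kappa\prod_t\eta_t$. Take $p_t=1$ and $\eta_t=1$ for $t\notin I$. Taking $p_t=K$ for all $t\in I$, or $p_t=V$ for all $t\in I$, and using \eqref{oneblock}, we obtain \eqref{Kbound} and \eqref{Vbound}.
\end{proof}

\end{document}
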